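\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The variance of linear statistics and crystallization\\ in the Monge--Amp\`ere jellium in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy of the one-dimensional jellium is the cost of optimally assigning $N$ particles to $N$ fixed sites. We study the gas defined by this rule in any dimension. In a smooth uniformly convex trap with bounded sites, we prove an explicit variance formula and a central limit theorem for smooth linear statistics, when $N$ and the inverse temperature $\beta$ tend to infinity at arbitrary rates. For the periodic gas with sites on the cubic lattice, the central limit theorem is uniform over all $\beta>0$, and the structure factor is within a factor four of the Debye--H\"uckel one. This gas is a crystal in every dimension and at every temperature: each infinite-volume limit is singular with respect to all its non-integer translates. In a harmonic trap we also find the logarithmic asymptotics of the upper tail of polynomial statistics with superquadratic growth. For $f(x)=x^3$ in one dimension, this answers a question of Flack, Majumdar and Schehr.
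\end{abstract}

\section{Introduction}

The fluctuations of a sum of independent random variables are described by the central limit theorem (CLT). Much less is known when the variables are the positions $x_1,\dots,x_N$ of particles with a long-range repulsion. The basic observables of such a gas are the linear statistics
\[
F=\sum_{i=1}^N f(x_i),\qquad s=F/N .
\]
One of the few tractable examples is the one-dimensional jellium, with Gibbs weight
\begin{equation}\label{jel}
\exp\Big(-\frac{N^2}{2}\sum_i x_i^2+\alpha N\sum_{i\ne j}|x_i-x_j|\Big).
\end{equation}
By a saddle-point method, Flack, Majumdar and Schehr \cite{FMS} obtained
\begin{equation}\label{fms}
\Var(s)\approx\frac1{4\alpha N^3}\int_{-2\alpha}^{2\alpha}f'(x)^2\,dx .
\end{equation}
They observed that the trap enters only through the support of the gas, and that a similar formula holds in the plane. They left open the large deviations for $f(x)=x^3$.

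The jellium is also a crystal at every temperature \cite{Kunz,BL75,AM}. For the pairwise Coulomb gas in higher dimension, the CLT is known for $d=2$ \cite{RV,LS,BBNY}, while the three-dimensional CLT of \cite{Ser} assumes the absence of phase transitions.

One may therefore ask which structure is responsible for (\ref{fms}), and whether it exists when $d>1$. On the line, Gauss's law is both a Poisson equation and a Monge--Amp\`ere equation. We show that the second reading leads to a gas for which the variance formula and crystallization can be proved in every dimension.

Fix distinct sites $a_1,\dots,a_N\in\R^d$ and a trap $V$. Let $P$ be the law on $(\R^d)^N$ with density proportional to $e^{-\beta E}$, where
\begin{equation}\label{model}
E(x)=\sum_iV(x_i)-M(x),\qquad
M(x)=\frac1\kappa\ln\sum_{\sigma\in S_N}\exp\Big(\kappa\sum_i a_{\sigma(i)}\cdot x_i\Big).
\end{equation}
We always assume $\beta\le\kappa\le\infty$. For $\kappa=\infty$ we set $M(x)=\max_\sigma\sum_ia_{\sigma(i)}\cdot x_i$. Averages are denoted by $\av{\cdot}$. Gases of this form were introduced by Berman \cite{Ber13}, who proved a large deviation principle and identified their limiting density through a real Monge--Amp\`ere equation. Three cases are worth noting.
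\begin{itemize}
\item For $d=1$, $\kappa=\infty$, $V=x^2/2$, $a_j=2\alpha(2j-N-1)/N$ and $\beta=N^2$, we recover exactly (\ref{jel}).
\item For $\kappa=\infty$ and $V=|x|^2/2$, the energy is $\frac12\min_\sigma\sum_i|x_i-a_{\sigma(i)}|^2$ up to a constant. We call this gas the Monge--Amp\`ere jellium. It is the repulsive version of Brenier's Monge--Amp\`ere gravitation \cite{Bre}.
\item For $\kappa=\beta$, the particles are independent up to relabelling.
\end{itemize}

Our first result extends (\ref{fms}) to the whole family. We write $\mathcal N$ for a standard normal variable and $d_{\rm TV}$ for the total variation distance.

\begin{theorem}\label{T1}
Let $V\in C^3(\R^d)$ satisfy $C^{-1}\le D^2V\le C$ and $|D^3V|\le C$. Let $f\in C^2(\R^d)$ have first and second derivatives of polynomial growth. Put
\[
w=(D^2V)^{-1}\nabla f,\qquad A=\Big\langle\sum_i (w\cdot\nabla f)(x_i)\Big\rangle,\qquad
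B=\Big\langle\sum_i\tr\big(Dw(x_i)^2\big)\Big\rangle .
\]
For all $d$, $N$ and $0<\beta\le\kappa\le\infty$,
\begin{equation}\label{sand}
\frac A\beta-\frac B{\beta^2}\le\Var(F)\le\frac A\beta .
\end{equation}
Suppose next that $N\to\infty$ and $\beta\to\infty$, and that the sites stay bounded with $N^{-1}\sum_j\delta_{a_j}\to\nu$. Let $\mu$ be the image of $\nu$ under $(\nabla V)^{-1}$. Then
\begin{equation}\label{main}
\Var(s)=\frac{b+o(1)}{\beta N},\qquad b=\int\nabla f\cdot(D^2V)^{-1}\nabla f\,d\mu .
\end{equation}
If $b>0$, then $d_{\rm TV}\big((F-\av F)/\sqrt{A/\beta},\,\mathcal N\big)=O(\beta^{-1/2})$.
\end{theorem}

The sites need no regularity, and $f$ need not vanish at the edge of the gas. A fixed temperature at the scale of the interparticle distance corresponds to $\beta$ of order $N^{2/d}$, and every such temperature is covered.

To study the bulk we use the \emph{periodic gas} (compare \cite{Hul}). It has $N=L^d$ particles on $(\R/L\Z)^d$, the sites are the integer points, and
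\begin{equation}\label{per}
E(x)=\frac12\min_\sigma\sum_i\operatorname{dist}(x_i,a_{\sigma(i)})^2 .
\end{equation}
The density is one, so $\beta$ is now the microscopic inverse temperature. For $q\in(2\pi/L)\Z^d$, the structure factor and its Debye--H\"uckel approximation are
\[
S(q)=\frac1N\Var\Big(\sum_je^{iq\cdot x_j}\Big),\qquad S_0(q)=\frac{|q|^2}{|q|^2+\beta}.
\]

\begin{theorem}\label{T2}
The periodic gas has the following properties for every $d\ge1$.

(a) For all $L$, $\beta>0$ and $q\neq0$, with $C$ depending only on $d$,
\[
1\le S(q)/S_0(q)\le1+\min\{3,\ |q|^2/\beta,\ C\beta^{1/8}\}.
\]

(b) Let $f$ be smooth and nonconstant on $(\R/\Z)^d$. Put $F=\sum_if(x_i/L)$ and $\Sigma^2=N\sum_{n\in\Z^d}|\hat f(n)|^2S_0(2\pi n/L)$. Then, uniformly in $\beta>0$,
\[
|\Sigma^{-2}\Var F-1|+d_{\rm TV}\big((F-\av F)/\Sigma,\,\mathcal N\big)\le C_fL^{-1/4}.
\]

(c) For fixed $\beta>0$ and any $f\in H^1((\R/\Z)^d)$, the variable $L^{1-d/2}(F-\av F)$ converges in law to a centred Gaussian of variance $\beta^{-1}\int|\nabla f|^2$. Its variance converges too.
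\end{theorem}

Part (a) contains the Stillinger--Lovett rule $S(q)\sim|q|^2/\beta$ as $q\to0$. The gas thus screens like a plasma. Nevertheless it never melts.

\begin{theorem}\label{T3}
Let $d\ge1$ and $\beta>0$. Extend the periodic gas to $\R^d$, and let the point process $X$ be any subsequential limit in law as $L\to\infty$. Then $X=\{j+u_j:j\in\Z^d\}$ for a stationary field $u$ with $\av{|u_0|^2}\le d/\beta$, which is almost surely a function of the unlabelled set $X$. The law of $X+z$ equals that of $X$ if $z\in\Z^d$. For every other $z$, the two laws are mutually singular.
\end{theorem}

The bound on $u$ does not by itself give order, since for $d\ge3$ even the Poisson process is a square-integrable perturbation of $\Z^d$ (see \cite{HS}). For $d\geq2$ the interaction is many-body and the lattice is prescribed by the sites. The theorem says that no temperature erases this lattice. It makes no claim about the pairwise Coulomb gas.

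Our last result concerns the tails when the tilted potential does not confine.

\begin{theorem}\label{T4}
Take $V=|x|^2/2$ in the limit of Theorem~\ref{T1}. Let $f$ be a polynomial of degree $p\ge3$ with $b>0$, whose homogeneous part of degree $p$ has maximum $c>0$ on the unit sphere. For any $t=t_N$ with $t\sqrt{\beta N}\to\infty$,
\begin{equation}\label{tail}
\ln P\big(s-\av s\ge t\big)=-(1+o(1))\,\beta\min_{0\le y\le t}\Big[\frac{N(t-y)^2}{2b}+\frac12\Big(\frac{Ny}c\Big)^{2/p}\Big].
\end{equation}
\end{theorem}

For (\ref{jel}) with $f=x^3$, the large deviation speed is therefore $N^{8/3}$, and there is a first-order transition at $s$ of order $N^{-1/4}$.

We now comment on earlier work. We know of no previous CLT for (\ref{model}) in $d\ge2$, apart from the independent case. For determinantal processes on complex manifolds a CLT is proved in \cite{Ber08}. Recent results on Riesz and Coulomb gases include \cite{Bou,PS,LDS,BLS}.

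Our upper bound on the variance extends the use of convexity in ordered coordinates, due to Brascamp and Lieb \cite{BL75} and applied to one-dimensional Riesz gases in \cite{Bou,Pei}. Poincar\'e inequalities for symmetric observables of the planar gas were recently proved by complex methods \cite{Cha,Suz,Ros}. Our lower bound is of the type used by Mermin \cite{Mer}, and for Gaussian measures (\ref{sand}) goes back to \cite{HK}. The new observation is that both bounds apply to the same gas and match. We use Stein's method as in \cite{LLW,Bou}. One step in the proof of Theorem~\ref{T3} is modelled on the indistinguishability argument of \cite{LySch}. The form of (\ref{tail}) is known for independent variables \cite{Nag}, and evaporation of a particle from log-gases and Riesz gases is studied in \cite{NMV,Aug,LDS}.

Section~\ref{S2} contains the two inequalities, the proof of Theorem~\ref{T1} and some examples. Section~\ref{S3} treats the periodic gas, Section~\ref{S4} treats the tails, and Section~\ref{S5} lists open problems.

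\section{The computation of the variance via two opposite inequalities}\label{S2}

If each particle is named after its site, the law becomes more log-concave than the trap alone, which bounds variances from above. If the particles are left unnamed, the law is less log-concave than the trap alone, which bounds variances from below. A symmetric observable has the same distribution in both descriptions.

\subsection{The two inequalities: general set up}

In both models $E=U-M$, where $U(x)=\sum_iV(x_i)$ and $M$ is convex. To see this for (\ref{per}), lift to $\R^{dN}$ and put $V=|x|^2/2$. Let $\mathcal O$ be the orbit of $a=(a_1,\dots,a_N)$ under permutations and under translations by $(L\Z)^{dN}$. Then $E=\frac12\operatorname{dist}(x,\mathcal O)^2$, so $M(x)=\max_{y\in\mathcal O}(y\cdot x-|y|^2/2)$.

\medskip\noindent\textbf{The labelled gas.}
Given $x$ in model (\ref{model}), draw $\sigma$ with probability $\varpi_x(\sigma)\propto\exp(\kappa\sum_ia_{\sigma(i)}\cdot x_i)$. For $\kappa=\infty$ take the optimal $\sigma$, which is almost surely unique. Rename the particles so that $x_j$ is assigned to $a_j$. The resulting law $Q$ has density $N!\,\varpi_x({\rm id})$ with respect to $P$. Hence
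\[
Q\propto e^{-\beta U-(\kappa-\beta)M+\kappa a\cdot x}\quad(\kappa<\infty),\qquad
Q\propto e^{-\beta U+\beta a\cdot x}\,\mathbf 1_{\mathcal C}\quad(\kappa=\infty).
\]
Here $\mathcal C$ is the set on which the identity is optimal. It is an intersection of half-spaces. For the periodic gas the second formula holds with $\mathcal C$ the Voronoi cell of $a$ in $\mathcal O$, which is a convex fundamental domain.

Since $\beta\le\kappa$, in all cases $Q\propto e^{-\beta U-W}$ with $W$ convex and possibly infinite. Symmetric functions have the same law under $P$ and $Q$. The Brascamp--Lieb inequality \cite{BL76} states that such a measure satisfies
\begin{equation}\label{BL}
\Var_Q(G)\le\beta^{-1}\av{\nabla G\cdot(D^2U)^{-1}\nabla G}_Q
\end{equation}
for $G\in C^1\cap L^2(Q)$. Nonsmooth $W$ are covered by approximation.

\medskip\noindent\textbf{The unlabelled gas.}
For a vector field $v$ on $\R^{dN}$, define
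\[
\delta v=\beta\,v\cdot\nabla E-\dv v .
\]
A field $w$ on $\R^d$ is identified with $v=(w(x_1),\dots,w(x_N))$. In the next two lemmas, functions and fields are $C^1$ and grow at most polynomially, together with their derivatives. For the periodic gas they are periodic.

\begin{lemma}\label{L1}
We have $\av{G\,\delta v}=\av{v\cdot\nabla G}$, and
\begin{equation}\label{Bo}
\av{(\delta v)^2}\le\av{\beta\,v\cdot D^2U\,v+\tr\big((Dv)^2\big)}.
\end{equation}
\end{lemma}

\begin{proof}
First let $M$ and $v$ be smooth. The first claim is an integration by parts. Applying it with $G=\delta v$ gives
\[
\av{(\delta v)^2}=\av{\beta\,v\cdot D^2E\,v+\beta\,(Dv\,v)\cdot\nabla E-v\cdot\nabla\dv v}.
\]
The middle term has the same mean as $\dv(Dv\,v)=v\cdot\nabla\dv v+\tr((Dv)^2)$. Since $D^2E\le D^2U$, we obtain (\ref{Bo}).

In general, mollify $M$ and $v$. Mollification preserves convexity, and the gradients of the mollified $M$ converge almost everywhere. Dominated convergence applies, because $M$ is Lipschitz in (\ref{model}) and $E$ is Lipschitz in (\ref{per}).
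\end{proof}

\begin{lemma}\label{L2}
Let $\Gamma=v\cdot\nabla F$ and $\Sigma>0$. Then
\[
d_{\rm TV}\Big(\frac{F-\av F}\Sigma,\mathcal N\Big)\le\frac2\Sigma\Var(F-\delta v)^{1/2}+2\av{|\Sigma^{-2}\Gamma-1|}.
\]
\end{lemma}

\begin{proof}
For continuous $h:\R\to[0,1]$, Stein's equation $g'(y)-yg(y)=h(y)-\av{h(\mathcal N)}$ has a $C^1$ solution with $|g|\le\sqrt{\pi/2}$ and $|g'|\le2$ \cite[Ch.~3]{NP}. Put $Y=(F-\av F)/\Sigma$ and $R=F-\delta v$. By Lemma~\ref{L1}, $\av{\delta v}=0$ and $\av{g(Y)\delta v}=\Sigma^{-1}\av{g'(Y)\Gamma}$. Therefore
\[
\av{g'(Y)-Yg(Y)}=\av{g'(Y)(1-\Sigma^{-2}\Gamma)}-\Sigma^{-1}\av{g(Y)(R-\av R)},
\]
which gives the bound.
\end{proof}

\subsection{The variance and the Gaussian limit}

We prove Theorem~\ref{T1}. By (\ref{BL}), $\Var F\le A/\beta$. By Lemma~\ref{L1}, $\av{F\,\delta w}=A$ and $\av{(\delta w)^2}\le\beta A+B$. Hence
\begin{equation}\label{key}
0\le\Var\Big(F-\frac{\delta w}\beta\Big)\le\Var F-\frac A\beta+\frac B{\beta^2}\le\frac B{\beta^2}.
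\end{equation}
This proves (\ref{sand}).

To pass to the limit we need a law of large numbers. The sites are bounded, so $x_1\cdot\nabla_1E\ge C^{-1}|x_1|^2-C$. The identity $\av{\delta v}=0$ for $v=(|x_1|^{2n}x_1,0,\dots,0)$ reads
\[
\beta\av{|x_1|^{2n}x_1\cdot\nabla_1E}=(d+2n)\av{|x_1|^{2n}} .
\]
By induction on $n$, each moment of $x_1$ is bounded uniformly in $N$ and $\beta\ge1$.

For $\kappa<\infty$, $\nabla_iM$ is the mean of $a_{\sigma(i)}$ under $\varpi_x$, and $\Delta_iM$ is $\kappa$ times its total variance $\mathcal V_i$. Integration by parts gives
\[
\beta\av{|\nabla_iE|^2}+\kappa\av{\mathcal V_i}=\av{\Delta V(x_i)} .
\]
Since $\kappa\ge\beta$, it follows that
\begin{equation}\label{force}
\av{|\nabla_iE|^2}\le\av{|\nabla V(x_i)-a_{\sigma(i)}|^2}\le C/\beta .
\end{equation}
For $\kappa=\infty$ the same bound is (\ref{Bo}) with constant fields. Thus $x_i-(\nabla V)^{-1}(a_{\sigma(i)})\to0$ in mean square. Together with the moment bounds, this gives
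\begin{equation}\label{LLN}
\frac1N\sum_ig(x_i)\to\int g\,d\mu\quad\text{in }L^1(P)
\end{equation}
for every continuous $g$ of polynomial growth.

In particular $A/N\to b$ and $B=O(N)$, which proves (\ref{main}). By (\ref{BL}), the statistic $\sum_i(w\cdot\nabla f)(x_i)$ has variance $O(N/\beta)$. Apply Lemma~\ref{L2} with $v=w/\beta$ and $\Sigma^2=A/\beta$. By (\ref{key}) the first error term is $O(\beta^{-1/2})$, and the second is $O((\beta N)^{-1/2})$. \qed

\subsection{Two examples}

\begin{itemize}
\item \emph{Uniform background.} If $\nu$ is uniform on a bounded domain $\Omega$, then $\mu$ has density $\det D^2V/|\Omega|$ on $(\nabla V)^{-1}(\Omega)$. Thus
\[
b=\frac1{|\Omega|}\int_{(\nabla V)^{-1}(\Omega)}\nabla f\cdot\operatorname{cof}(D^2V)\nabla f\,dx ,
\]
where $\operatorname{cof}$ is the cofactor matrix. In a harmonic trap this is $|\Omega|^{-1}\int_\Omega|\nabla f|^2$. There is no boundary term, in contrast with the Ginibre ensemble \cite{RV}.
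\item \emph{The line.} For $d=1$ the cofactor equals $1$, which explains why the trap drops out. With the sites and temperature of (\ref{jel}), we get $N^3\Var(s)\to(4\alpha)^{-1}\int_{L_1}^{L_2}f'^2$, where $V'(L_1)=-2\alpha$ and $V'(L_2)=2\alpha$. If this limit is positive, the distance to the Gaussian law is $O(1/N)$.
\end{itemize}

\section{The periodic gas at all temperatures}\label{S3}

Under $Q$ write $x_j=j+u_j$, and extend $u$ periodically to $j\in\Z^d$. The law of $u$ is invariant under lattice shifts and under the symmetries of the cube. Hence $\av{u_0}=0$ and $\av{u_0\otimes u_0}=m\,{\rm Id}$ for some $m$. Applying (\ref{BL}) to $Q$ and to its linear tilts gives
\begin{equation}\label{gauss}
\beta m\le1,\qquad\av{e^{\theta\cdot u_0}}\le e^{|\theta|^2/2\beta},\qquad
\Big\langle\Big|\frac1{|\Lambda|}\sum_{j\in\Lambda}u_j\Big|^2\Big\rangle\le\frac d{\beta|\Lambda|}
\end{equation}
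for every box $\Lambda$ smaller than the torus.

\subsection{A formula for the variance that is uniform in temperature}

We prove Theorem~\ref{T2}. We first show that, uniformly in $L$,
\begin{equation}\label{bm}
\beta m\le C\beta^{1/4}.
\end{equation}
We may assume $\beta\le1$. Put $\ell=\lceil\beta^{-1/3}\rceil$. If $L<\ell$, then $m\le C\ell^2$ and we are done. Otherwise cut the torus into boxes with integer sides between $\ell$ and $2\ell$. Consider the event that each box holds as many particles as sites. On this event $E\le C\ell^2N$. For independent uniform particles, Stirling's formula shows that its probability is at least $\prod(e\sqrt n)^{-1}$, where $n$ runs over the volumes of the boxes. Relative entropy is nonnegative, so
\[
\tfrac12\beta dmN=\beta\av E\le-\ln\av{e^{-\beta E}}_{\rm uniform}\le CN\big(\beta\ell^2+\ell^{-d}\ln(2\ell)\big).
\]
This gives (\ref{bm}).

Now let $g$ be smooth and periodic, and put $F=\sum_j(\beta g-\Delta g)(x_j)$. In labelled coordinates,
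\[
R:=F-\delta(\nabla g)=\beta\sum_j\big[g(x_j)-u_j\cdot\nabla g(x_j)\big],\qquad\nabla_jR=-\beta D^2g(x_j)u_j .
\]
The function $R$ jumps when the assignment changes. It is smooth on $\mathcal C$, however, so (\ref{BL}) applies:
\begin{equation}\label{R}
\Var R\le\beta\sum_j\av{|D^2g(x_j)u_j|^2}.
\end{equation}

\medskip\noindent\textbf{Part (a).}
Take for $g$ the real and imaginary parts of $e^{iq\cdot x}/(|q|^2+\beta)$, and sum over these two choices. Lemma~\ref{L1} and (\ref{R}) give
\[
\sum\av{F\,\delta(\nabla g)}=NS_0,\qquad\sum\av{\delta(\nabla g)^2}\le NS_0,\qquad\sum\Var R\le N\beta mS_0^2 .
\]
The first two relations and Cauchy--Schwarz give $S\ge S_0$. The last two give $\sqrt S\le\sqrt{S_0}\,(1+\sqrt{\beta m})$, so $S/S_0\le1+3\sqrt{\beta m}$. Finally (\ref{BL}) gives $S\le|q|^2/\beta=S_0(1+|q|^2/\beta)$. We conclude by (\ref{gauss}) and (\ref{bm}).

\medskip\noindent\textbf{Part (b).}
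Assume $\int f=0$. Put $\lambda=\beta L^2$, $h=(\lambda-\Delta)^{-1}f$ and $g(x)=L^2h(x/L)$. Each derivative of $h$ is $O((1+\lambda)^{-1})$, and
\[
\Sigma^2=N\int\nabla f\cdot\nabla h=N\int\big(\lambda|\nabla h|^2+|D^2h|^2\big)\ge\frac N{C(1+\lambda)}.
\]
By (\ref{R}) and (\ref{bm}),
\[
\Sigma^{-2}\Var R\le C\beta^{1/4}/(1+\beta L^2)\le CL^{-1/2}.
\]
Let $\Gamma=\sum_i(\nabla f\cdot\nabla h)(x_i/L)$. The one-point density is $\Z^d$-periodic with mean one. Hence $\av\Gamma=\Sigma^2(1+O(1/L))$, and (\ref{Bo}) gives $\av{\delta(\nabla g)^2}\le\Sigma^2(1+O(1/L))$. Expanding $\Gamma$ in Fourier modes and using $S\le4$, we also get $\Var(\Gamma)^{1/2}\le C\Sigma^2N^{-1/2}$.

Lemma~\ref{L2} now gives the bound on $d_{\rm TV}$. The lower bound on $\Var F$ follows from $\av{F\,\delta(\nabla g)}=\av\Gamma$ and Cauchy--Schwarz. The upper bound follows from $F=\delta(\nabla g)+R$.

\medskip\noindent\textbf{Part (c).}
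For smooth $f$ this follows from (b). Let $\rho$ be the one-point density. For each $z$, the function $y\mapsto\rho(z+y)e^{\beta|y|^2/2}$ is an integral of exponentials of convex functions, so it is convex. Thus $\rho(z)$ is at most a constant times the mean number of particles within distance one of $z$. By (\ref{gauss}), $\rho\le C_\beta$. Then (\ref{BL}) gives $L^{2-d}\Var F\le C_\beta\int|\nabla f|^2$, first for smooth $f$ and then by density on $H^1$. Approximating $f$ in $H^1$ completes the proof. \qed

\medskip
Part (a) also controls counting statistics. Let $\Omega$ be a smooth bounded domain. The variance of the number of particles in $y+\Omega$, averaged over $y$, equals $L^{-d}\sum_q|\hat{\mathbf 1}_\Omega(q)|^2S(q)$. With $S_0$ in place of $S$, this tends to $\int_\Omega\int_{\Omega^c}K(x-x')\,dx\,dx'$, where $K$ is the kernel of $\beta(\beta-\Delta)^{-1}$. For large dilates of $\Omega$, the integral is asymptotic to $|\partial\Omega|/(2\sqrt\beta)$. The averaged number variance therefore obeys this surface law, up to a factor between one and four, at every temperature.

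\subsection{The infinite-volume limit}

By linear programming duality for the assignment problem, there are $L$-periodic prices $\varphi_j$ such that
\begin{equation}\label{price}
\tfrac12|x_j-j|^2+\varphi_j\le\tfrac12|x_j-l|^2+\varphi_l\qquad\text{for all }j,l\in\Z^d .
\end{equation}
Choose them measurably and apply a uniform random lattice shift. The field $u$ and the increments of $\varphi$ are then jointly stationary. For neighbours $j$ and $l$, (\ref{price}) gives $|\varphi_j-\varphi_l|\le\frac12+|u_j|+|u_l|$.

By (\ref{gauss}) these fields are tight, so they converge in law along a further subsequence. The limit satisfies (\ref{gauss}) and (\ref{price}). The Gaussian tails prevent distant sites from contributing to bounded sets, so $X=\{j+u_j\}$. From now on $\av\cdot$ refers to this limit, and $a(x_j)=j$ denotes the site of a particle.

\begin{lemma}\label{L3}
(i) Given $(u_j)_{j\ne0}$, the variable $u_0$ has a density.

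(ii) For every $h\in\R^d$ and every measurable $G\ge0$,
\begin{equation}\label{shift}
\Big\langle\sum_{x\in X}G(x+h,X\setminus x)\,e^{-\beta h\cdot(x-a(x))-\beta|h|^2/2}\Big\rangle\le\Big\langle\sum_{x\in X}G(x,X\setminus x)\Big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
(i) We work first at finite $L$. Let $G$ be a function of finitely many $u_j$, with $|G|\le1$ and bounded continuous gradient. Under $P$, let $\tilde G$ be its value on the displacement field recentred at the site of the first particle. By exchangeability, the recentred field has the same law as $u$.

Vary one coordinate $t$ of that particle around the torus, keeping all other coordinates fixed. Then $E$ is a minimum of parabolas $\frac12(t-n)^2+{\rm const}$ with $n\in\Z$. For almost every value of the other coordinates, the assignment changes at finitely many points $t_r$. At each of them $y=\partial_tE$ drops by at least $1$, and elsewhere $y'=1$.

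Put $\omega=e^{-\beta E}$, so that $\omega'=-\beta y\omega$. Integrating the derivative of $y\omega$ around the circle gives
\[
\sum_r\omega(t_r)\le\oint(1-\beta y^2)\,\omega\,dt\le\oint\omega\,dt .
\]
Integrating by parts between the points $t_r$, we obtain
\[
\Big|\oint\tilde G'\omega\,dt\Big|\le2\sum_r\omega(t_r)+\beta\oint|y|\,\omega\,dt .
\]
Hence each coordinate of $\av{\nabla_{u_0}G}$ is at most $2+\sqrt\beta$ in absolute value.

This bound passes to the limit. Shifting $u_0$ by $h$ therefore changes the limit law by $O(|h|)$ in total variation. So that law is the total variation limit of its convolutions in $u_0$ with smooth kernels, which proves (i).

(ii) At finite $L$, move one particle by $h$ and keep the old assignment as a competitor. The energy increases by at most $h\cdot(x-a(x))+|h|^2/2$. A change of variables gives (\ref{shift}) for large $L$, when $G$ is bounded, continuous, compactly supported in $x$ and local in its second argument. By (\ref{gauss}) we can pass to the limit. The resulting inequality between measures extends to all $G\ge0$.
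\end{proof}

By (i), the points of $X$ are almost surely distinct.

\subsection{Crystallization}

We prove Theorem~\ref{T3}. The difficulty is that the assignment depends on distant particles, so it could be lost in the limit.

Let $u'$ be drawn from the conditional law of $u$ given $X$, independently of $(u,\varphi)$ given $X$. Denote the corresponding assignment by $a'$. The joint law is stationary, and $\tau(j)=a'(x_j)$ is a bijection of $\Z^d$. Steps 1 to 4 show that $\tau$ is the identity.

For any jointly stationary field $h_j$ that is nonnegative or integrable,
\begin{equation}\label{mtp}
\av{h_{\tau(0)}}=\sum_l\av{h_l\mathbf 1_{\tau(0)=l}}=\sum_l\av{h_0\mathbf 1_{\tau(-l)=0}}=\av{h_0}.
\end{equation}
Thus recentring at $\tau(0)$ preserves the joint law. In particular $\tau(0)=u_0-u'_{\tau(0)}$ has Gaussian tails.

\medskip\noindent\textbf{Step 1: both assignments are optimal for the same prices.}
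Call a pair $(x_j,l)$ \emph{tight} if equality holds in (\ref{price}). The slack of the pair $(x_0,\tau(0))$ is
\[
\tfrac12|u'_{\tau(0)}|^2-\tfrac12|u_0|^2+\varphi_{\tau(0)}-\varphi_0\ge0 .
\]
We show that its mean is zero. The first two terms cancel in mean by (\ref{mtp}).

Let $\varphi^n_j$ be the average of $\varphi$ over the cube of radius $n$ centred at $j$. The field $\varphi-\varphi^n$ is stationary and integrable. By (\ref{mtp}),
\[
\av{\varphi_{\tau(0)}-\varphi_0}=\av{\varphi^n_{\tau(0)}-\varphi^n_0}.
\]
By the mean ergodic theorem, the discrete gradient $\nabla\varphi^n$ converges in $L^2$ to a shift-invariant random vector $\xi$. Summing along a monotone lattice path from $0$ to $\tau(0)$ and using Cauchy--Schwarz, we get
\[
\av{|\varphi^n_{\tau(0)}-\varphi^n_0-\xi\cdot\tau(0)|}\le C\|\nabla\varphi^n_0-\xi\|_2\sum_{l\in\Z^d}\operatorname{Prob}\big(|\tau(0)|\ge|l|\big)^{1/2}\to0 .
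\]
By (\ref{mtp}) again, $\av{\xi\cdot\tau(0)}=\av{\xi\cdot u_0}-\av{\xi\cdot u_0'}$. Since $\xi$ is invariant, $u_0$ and $u_0'$ may be replaced here by their averages over large boxes. These tend to zero in $L^2$ by (\ref{gauss}). Hence every pair $(x_j,\tau(j))$ is almost surely tight.

\medskip\noindent\textbf{Step 2: any ambiguity lies along infinite paths.}
The bipartite graph of tight pairs has no cycle. Indeed, suppose a cycle passes through particles $y_1,\dots,y_n$ and sites $l_1,\dots,l_n$, with $l_{n+1}=l_1$. Adding the equalities along it gives $\sum_iy_i\cdot(l_{i+1}-l_i)=0$. There are countably many such relations, and each has probability zero by Lemma~\ref{L3}(i).

Put $\pi(x,l)=\operatorname{Prob}(a(x)=l\mid X)$. These weights sum to one at each particle and at each site. By Step 1, every pair of positive weight is tight, so these pairs form a forest.

Delete the edges of weight one, together with their endpoints. Every remaining vertex has degree at least two. On the other hand, the subgraph on the particles $x_j$ and sites $l$ with $j,l$ in a box has no more edges than vertices. Take expectations and let the box grow. By stationarity, the mean degree of the remaining vertices is at most two. So all these degrees equal two. The remaining components are therefore doubly infinite paths, along which two weights with sum one alternate.

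\medskip\noindent\textbf{Step 3: the weights on a path are insensitive to one particle.}
Put $p_j=\pi(x_j,j)$. By Step 2, $p_{\tau(j)}=p_j$. Moreover $|\tau^n(0)|\to\infty$ on the event $\mathcal D=\{\tau(0)\ne0\}$.

Approximate $p_0$ within $\varepsilon$ in $L^1$ by a bounded function $p_0^\varepsilon$ of finitely many coordinates of $(u,u')$. Let $p^\varepsilon_j$ be its translates. By Birkhoff's theorem for recentring at $\tau(0)$, the limit
\[
\lim_{n\to\infty}\frac1n\sum_{r=1}^np^\varepsilon_{\tau^r(0)}
\]
exists and is within $\varepsilon$ of $p_0$ in $L^1$. Given $\tau$, the position $x_0$ enters only the coordinates $u_0$ and $u'_{\tau(0)}$. On $\mathcal D$ it therefore affects only finitely many terms of the sum. Letting $\varepsilon\to0$, we see that on $\mathcal D$ the weight $p_0$ is a function of $\tau$ and $(u_j)_{j\ne0}$.

Define the barycentre $\bar a(x)=\sum_l\pi(x,l)\,l$. On $\mathcal D$ we have $\bar a(x_0)=(1-p_0)\tau(0)$. So $\bar a(x_0)$ is also a function of $\tau$ and $(u_j)_{j\neq0}$ there. By stationarity, the analogous statement holds at every site.

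\medskip\noindent\textbf{Step 4: an ambiguous barycentre must move with the particle.}
Fix a positive probability density $\chi$ on $\R^d$. For $x\in X$ put $Y=X\setminus x$, and let $T,T'$ be the restrictions of $a,a'$ to $Y$. Consider the probability measure
\[
\Big\langle\sum_{x\in X}\chi(x)\,\delta_{(x,Y,T,T')}\Big\rangle ,
\]
after normalization. Its mass is finite because $\rho\le C_\beta$. Under this measure, $T$ and $T'$ are independent and identically distributed given $(x,Y)$. They determine $a(x)$ and $a'(x)$, which are the sites they leave vacant.

Condition on $Y$. By Lemma~\ref{L3}(i), $(x,T)$ has a density $k(x,T)$ with respect to the product of Lebesgue measure and the law of $T$. Let $k(x)$ be the density of $x$. Then $(x,T,T')$ has density $k(x,T)k(x,T')/k(x)$. In particular, $x$ has a density given $(Y,T,T')$.

Put $\Phi(x)=\ln(k(x)/\chi(x))+\beta|x|^2/2$, and regard $\pi(x,\cdot)$ and $\bar a(x)$ as functions of $x$ with $Y$ fixed. By Fubini's theorem, (\ref{shift}) says that for almost every $Y$ and almost every $(x,x')$ with $k(x)>0$,
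\[
\Phi(x')-\Phi(x)\ge\ln\sum_l\pi(x,l)e^{\beta(x'-x)\cdot l}\ge\beta(x'-x)\cdot\bar a(x).
\]
The second inequality is Jensen's. If $\pi(x,\cdot)$ charges two sites, it is strict for all $x'$ outside a hyperplane. Adding the inequality with $x$ and $x'$ exchanged, we then get
\begin{equation}\label{mono}
(x'-x)\cdot\big(\bar a(x')-\bar a(x)\big)>0\quad\text{almost everywhere.}
\end{equation}

Suppose that $T$ and $T'$ leave different sites vacant with positive probability. On that event, draw $x$ and $x'$ independently from the conditional law given $(Y,T,T')$. The pair has a density and $\pi(x,\cdot)$ charges two sites, so (\ref{mono}) holds. But Step 3 gives $\bar a(x)=\bar a(x')$, a contradiction.

Hence $a=a'$ almost surely. These are conditionally independent copies given $X$, so $a$, and therefore $u$, is a function of $X$.

\medskip\noindent\textbf{Step 5: the translates are singular.}
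Let $P_z$ be the law of $X+z$. Stationarity gives $P_z=P_0$ for $z\in\Z^d$. For general $z$, the law $P_z$ satisfies (\ref{shift}) with the translated assignment $a^z$. This is a function of the configuration with values in $\Z^d+z$.

Suppose that the minimum $P_*=P_0\wedge P_z$ is not zero. Its densities with respect to $P_0$ and $P_z$ are bounded and $\Z^d$-invariant. By the ergodic theorem they are limits of spatial averages of local functions. So they have versions that do not change when one point is removed. Multiplying $G$ by these versions, we find that $P_*$ satisfies (\ref{shift}) both with $a$ and with $a^z$.

Take $G(x,Y)=g(x)H(Y)$, with $g\ge0$ smooth and compactly supported and $H\ge0$ bounded. The left side of (\ref{shift}) is maximal at $h=0$, so its gradient vanishes there:
\[
\Big\langle\sum_{x\in X}H(X\setminus x)\big[\nabla g(x)-\beta g(x)(x-a(x))\big]\Big\rangle_{P_*}=0 .
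\]
The same identity holds with $a^z$. Since $g$ and $H$ are arbitrary, $a=a^z$ almost everywhere under $P_*$. This forces $z\in\Z^d$. \qed

\section{Validity of the Gaussian approximation in the tails}\label{S4}

\subsection{Polynomial statistics}

We prove Theorem~\ref{T4}. The labelled gas gives the upper bound, and the unlabelled gas gives the lower bound. Put $T=Nt$. The minimum in (\ref{tail}) equals
\[
J=\min\Big\{\tfrac12(r_1^2+r_2^2):\ r_1,r_2\ge0,\ \sqrt{bN}\,r_1+c\,r_2^p\ge T\Big\}.
\]
Here $r_1$ measures a collective displacement and $r_2$ the jump of one particle. Up to constant factors, $J$ equals $\min(T^2/N,T^{2/p})$. Consequently $\beta J\to\infty$ and
\begin{equation}\label{J}
\sqrt{NJ}\le CT,\qquad J^{p/2}\le CT,\qquad J\le CTN^{-1/4}.
\end{equation}
By (\ref{sand}), $\Var F\le CN/\beta=o(T^2)$. Fix a small $\eta>0$.

\medskip\noindent\textbf{Upper bound.}
By (\ref{LLN}) and the moment bounds, there is a symmetric set $\mathcal G$ of probability at least $1/2$ on which
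\[
F\le\av F+o(T),\qquad|\nabla F|^2\le(b+o(1))N,\qquad\max_i(1+|x_i|)^p\le N^{1/8}.
\]
The measure $Q$ is a log-concave perturbation of a Gaussian of covariance $\beta^{-1}{\rm Id}$. The isoperimetric inequality for such measures \cite{BaL} implies
\[
Q\big(\operatorname{dist}(x,\mathcal G)\ge r\big)\le e^{-\beta r^2/2}.
\]
Choose $r^2=2(1-\eta)^2J$. It suffices to show that $F(x+h)<\av F+T$ for $x\in\mathcal G$ and $|h|\le r$.

For any $\zeta\in(0,1)$, Taylor's formula and Young's inequality give
\[
f(x_i+h_i)-f(x_i)\le\nabla f(x_i)\cdot h_i+(c+\zeta)|h_i|^p+C_\zeta(1+|x_i|)^{p-2}|h_i|^2 .
\]
Let $I=\{i:|h_i|>\zeta r\}$, so that $|I|\le\zeta^{-2}$. Let $r_2$ and $r_1$ be the Euclidean norms of $h$ on $I$ and on its complement. We sum over $i$ and use (\ref{J}).
\begin{itemize}
\item The linear terms contribute at most $\sqrt{(b+o(1))N}\,r_1+C_\zeta N^{1/8}r=\sqrt{bN}\,r_1+o(T)$.
\item The terms of degree $p$ contribute at most $(c+\zeta)(r_2^p+\zeta^{p-2}r^p)\le c\,r_2^p+C\zeta T$.
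\item The quadratic terms contribute at most $C_\zeta N^{1/8}r^2=o(T)$.
\end{itemize}
By the definition of $J$ and the choice of $r$, we have $\sqrt{bN}\,r_1+c\,r_2^p\le(1-\eta)T$. Taking $\zeta$ small compared with $\eta$ proves the claim. Thus $P(F-\av F\ge T)\le e^{-(1-\eta)^2\beta J}$ for large $N$.

\medskip\noindent\textbf{Lower bound.}
Let $(r_1,r_2)$ be $1+3\eta$ times a minimizer for $J$. If one of the terms $\sqrt{bN}\,r_1$ and $c\,r_2^p$ is at most $\eta T$, replace the corresponding variable by zero. Then
\[
\sqrt{bN}\,r_1+c\,r_2^p\ge(1+2\eta)T,\qquad r^2:=r_1^2+r_2^2\le2(1+3\eta)^2J .
\]
Put $\varepsilon=r_1/\sqrt{bN}$. If $r_1\ne0$, then $T\le C\sqrt N\,T^{1/p}$, so $T=o(N)$ and $\varepsilon\le CT/N\to0$. If $r_2\ne0$, then $T\le C(T/\sqrt N)^p$, so $T\to\infty$ and $r_2\to\infty$.

Let $w$ be a smooth compactly supported field equal to $\nabla f$ on the support of $\nu$. Let $e$ be a unit vector at which the leading part of $f$ equals $c$. Define
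\[
h_i(x)=\varepsilon w(x_i)+r_2e\,\mathbf 1_{i=1}.
\]
For large $N$, the map $x\mapsto x+h(x)$ is a diffeomorphism. The logarithm of its Jacobian is $\varepsilon\sum_i\dv w(x_i)+O(r_1^2)$.

By (\ref{Bo}), (\ref{force}) and (\ref{LLN}), there is a set $\mathcal G'$ with $P(\mathcal G')\ge1/2$ on which
\[
|\delta w|\le C\sqrt{\beta N},\qquad|\nabla_1E|\le C\beta^{-1/2},\qquad|x_1|\le C,\qquad F\ge\av F-o(T),
\]
and on which both $\sum_i|w(x_i)|^2$ and $\sum_i(w\cdot\nabla f)(x_i)$ equal $(b+o(1))N$. For $x\in\mathcal G'$ we then have $|h|^2=(1+o(1))r^2$ and
\[
F(x+h)-F(x)=(1+o(1))\big(\sqrt{bN}\,r_1+c\,r_2^p\big).
\]
So the image of $\mathcal G'$ lies in $\{F-\av F\ge T\}$ for large $N$.

Since $M$ is convex, $E(x+h)\le E(x)+\nabla E(x)\cdot h+|h|^2/2$. Changing variables gives
\[
P(F-\av F\ge T)\ge\int_{\mathcal G'}\exp\Big(-\frac\beta2|h|^2-\varepsilon\,\delta w-\beta r_2\,e\cdot\nabla_1E-Cr_1^2\Big)dP .
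\]
The last three terms in the exponent are $O(\sqrt{\beta J}+J)=o(\beta J)$. The probability is thus at least $\exp(-((1+3\eta)^2+o(1))\beta J)$. Letting $\eta\to0$ completes the proof. \qed

\subsection{The cubic statistic of the one-dimensional jellium}

For (\ref{jel}) with $f(x)=x^3$, we have $\beta=N^2$, $\av s=0$, $c=1$ and $b=144\alpha^4/5$. The law of $s$ is symmetric. For fixed $t>0$, Theorem~\ref{T4} gives
\[
\ln P(s\ge t)\sim-\tfrac12N^{8/3}t^{2/3}.
\]
The rate function at speed $N^3$, which was asked for in \cite{FMS}, therefore vanishes identically.

The crossover from the Gaussian tail takes place at $t=zN^{-1/4}$, where
\[
\ln P\big(s\ge zN^{-1/4}\big)\sim-N^{5/2}I(z),\qquad I(z)=\min_{0\le y\le z}\Big[\frac{(z-y)^2}{2b}+\frac{y^{2/3}}2\Big].
\]
A value $y>0$ does better than $y=0$ exactly when $2z>y+by^{-1/3}$. The right side is smallest at $y=(b/3)^{3/4}$, where it equals $4y$. Hence $I(z)=z^2/(2b)$ up to
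\[
z_c=2(b/3)^{3/4}=2(48/5)^{3/4}\alpha^3 .
\]
At $z_c$ the minimizer jumps from $0$ to $z_c/2$, and $I'$ drops from $z_c/b$ to $z_c/(2b)$. The transition is of first order.

\section{Conclusion}\label{S5}

The variance formula of the one-dimensional jellium comes from two opposite convexity properties, and both persist for the assignment energy in any dimension. They give the variance and the CLT in uniformly convex traps, and polynomial tails in the harmonic trap. For the periodic gas they give screening and crystalline order at every temperature.

Several questions remain. Lemma~\ref{L1} uses only the convexity of $M$, so the lower bound on the variance extends to $\beta>\kappa$ and to transport onto a continuous background. Our upper bound does not cover these cases, nor nonconvex traps. We have also not shown that the infinite-volume limit is unique, or that its one-point density is nonconstant at every temperature.

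\end{document}
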